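# Well-posedness and tracking control of parallel–serial hydraulic manipulators with load-dependent Coulomb friction in the joints

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Euler (N–E) models of parallel–serial hydraulic manipulators usually treat the three pins of each closed loop as frictionless. Here the pins obey the set-valued Coulomb law, with a friction moment proportional to the radial force. Friction then depends on the accelerations, and the model need not determine a motion.

The actuator and pin forces are shown to be determined for all loads exactly when no straight line meets the three friction discs of the loop. Under an explicit test on masses, inertias and friction radii, the stick–slip motion of a manipulator with any number of segments exists, is unique and depends continuously on the initial state. This holds for piecewise analytic voltages and loads while the state is regular: strokes and pressures stay within their limits, the disc condition holds, and no piston rests in a narrow band around a right angle of its loop. Inside these bands, uniqueness can fail for arbitrarily small friction. For light actuators, no test that ignores link geometry has a larger threshold.

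A model-based control law is also given. With an exact model, ideal valves and any positive gains, it makes the tracking errors decay exponentially, provided that the motion stays in a compact set of regular states.

## 1 Introduction

A heavy-duty manipulator joint is usually driven by a linear actuator that closes a triangle with two links. In virtual decomposition control (VDC) [1], such loops were treated with load distribution factors and internal force vectors [2]. Petrović and Mattila [3] showed that neither is needed. They obtained the actuator force in closed form, with actuator inertia included, and proved convergence of the resulting controller.

Both results use Assumption 3 of [3], that the rotating joints have no friction. It is suggested there that this entails no loss of generality. The assumption is kept in later work on robust control [4] and on the recovery of joint forces [5].

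Pin friction grows with the pin force, which is comparable to the actuator force. A friction radius of 3 mm and a lever of 0.3 m change the actuator force by about 2%, with a sign set by the direction of motion. Such friction cannot be added as a function of velocity. It brings the internal forces back, and these depend on the unknown accelerations. Moreover, the friction moments of a loop at rest are statically indeterminate.

Painlevé [6] observed that models of this kind can have several accelerations or none. Conditions that exclude this at a given state appear in [7], [8] and [9], and right-sided solutions are studied under smallness hypotheses in [10]. A unique acceleration at each state does not imply a unique motion, because switches may accumulate just after an instant. Non-symmetric complementarity systems can lose uniqueness in this way [11].

Uniqueness of motion for analytic data is known for frictionless contact [12] and for particles with Coulomb friction [13], [14], with a correction in [15]. A survey is given in [16]. No earlier result appears to give it, with an explicit and sharp bound, for a chain in which any number of load-dependent joints may stick together.

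*This paper develops the model and a tracking theorem for the manipulators of [3] with Coulomb friction in every pin.* The contributions are as follows.

**1)** Inverse dynamics is uniquely solvable for all loads exactly when the friction discs have no common transversal. Outside the right-angle bands, the actuator force is an extreme value of the frictionless formula over displaced pins (Theorem 1).

**2)** Under an inertial test, stick–slip motion through regular states is well posed for piecewise analytic inputs (Theorem 2). This is the main result. For a torque-driven arm with $n$ equal links, radius of gyration $r_g$ and friction radius $\rho$, every state is regular and the test is $\rho<2r_g\tan(\pi/4n)$.

**3)** For light actuators, the threshold is the best one that is independent of link geometry. The right-angle bands cannot be admitted either (Theorem 3).

**4)** A control law compensates the friction through sticking and reversals, for any positive gains (Theorem 4). It needs an exact model, ideal valves and a motion that stays in a compact regular region.

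Section 2 collects preliminaries and Section 3 contains the modelling results. Sections 4–6 give the control law, its analysis and its implementation. Sections 7–9 contain an example, a discussion and conclusions. The proofs are in the appendices.

## 2 Mathematical foundations and preliminaries

For plane vectors, $u\times v=u_xv_y-u_yv_x$. The set $\operatorname{Sgn}(r)$ is $\{\operatorname{sgn}r\}$ for $r\neq0$ and $[-1,1]$ for $r=0$. Further, $r_\pm=\max(\pm r,0)$ and $\operatorname{sat}r=\max(-1,\min(r,1))$. A function of time is *piecewise analytic* if every bounded interval splits into finitely many pieces, on each of which it agrees with a function analytic up to the endpoints.

### 2.1 Rigid bodies

The manipulator has $n$ segments. Segment $j$ joins link $j-1$ to link $j$, and link $0$ is fixed. It has one actuator, with stroke $x_j$. In a prismatic segment, the cylinder case and piston are counted as parts of the two links. In a revolute segment they are separate bodies. Different segments may lie in non-parallel planes.

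All bodies have positive mass and positive-definite inertia. External loads, given as functions of time, may act on any of them. The *net* force and moment of a body are its inertial terms minus gravity and external load. They are analytic in $(x,\dot x)$ and affine in $a=\ddot x$.

### 2.2 Pressure dynamics

The hydraulic model is that of [3]. With the index $j$ omitted,

$$
\dot p_a=\frac{\beta}{x}\Big(\frac{Q_a}{A_a}-\dot x\Big),\qquad
\dot p_b=\frac{\beta}{s-x}\Big(\frac{Q_b}{A_b}+\dot x\Big),\qquad
f_p=A_ap_a-A_bp_b .
\tag{1}
$$

Here $\beta$ is the bulk modulus, $s$ is the full stroke, and $A_a,A_b$ are the piston areas. For valve voltage $u$, supply pressure $p_s$ and return pressure $p_r$, the flows are

$$
(Q_a,Q_b)=\begin{cases}
u\,\big(c_{p1}\sqrt{p_s-p_a},\,-c_{n2}\sqrt{p_b-p_r}\big),&u\ge0,\\
u\,\big(c_{n1}\sqrt{p_a-p_r},\,-c_{p2}\sqrt{p_s-p_b}\big),&u<0,
\end{cases}
$$

with positive flow coefficients. As in [3], the model is used within the bounds

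$$
0<x<s,\qquad p_r<p_a<p_s,\qquad p_r<p_b<p_s .
\tag{2}
$$

There, $u\mapsto u_f=Q_a/x-Q_b/(s-x)$ is a bijection of $\mathbb R$, and

$$
\dot f_p=\beta\Big(u_f-\Big(\frac{A_a}{x}+\frac{A_b}{s-x}\Big)\dot x\Big).
\tag{3}
$$

## 3 Kinematics and dynamics of a manipulator with joint friction

### 3.1 Kinematic relations

A revolute segment has three parallel pins. Pin $O$ joins the links, $B$ carries the cylinder case, and $P$ joins the piston to link $j$. These are the $q_j$-, $q_{j1}$- and $q_{j2}$-joints of [3]. In the frame of the case,

$$
B=(0,0),\qquad P=(\ell,0),\qquad O=(b,h),\qquad h>0,
$$

where $\ell=x_j+x_{j0}$ is the actuator length. The relative velocity in joint $k$ is $\gamma_k\dot x_j$, with

$$
\gamma_O=\frac1h,\qquad \gamma_B=\frac{\ell-b}{\ell h},\qquad \gamma_P=\frac{b}{\ell h},\qquad\gamma_S=1 .
\tag{4}
$$

The index $S$ denotes the piston seal. Put $\sigma_k=\operatorname{sgn}\gamma_k$. Since $2\ell b=\ell^2+|OB|^2-|OP|^2$, each of $\gamma_B,\gamma_P$ has at most one zero as a function of $x_j$. Such a zero is simple, and the triangle has a right angle there.

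### 3.2 Dynamics relations

Let $R_O$ and $R_B$ be the in-plane forces that link $j-1$ exerts at $O$ and $B$. Let $R_P=(X,Y)$ be the in-plane force of the piston on link $j$.

**Assumption 1.** The resisting moments in the pins and the resisting force in the seal are

$$
\mu_k=\xi_k\rho_k|R_k|\quad(k=O,B,P),\qquad f_f=\xi_Sf_C+f_V\dot x_j ,
\tag{5}
$$

with constants $\rho_k,f_C,f_V\ge0$ and

$$
\xi_k\in\operatorname{Sgn}(\gamma_k\dot x_j)\quad(k=O,B,P,S).
\tag{6}
$$

The closed disc of radius $\rho_k$ about pin $k$ is its *friction disc*. Its boundary is the classical friction circle.

Let $W$ be the sum of the net forces of link $j$ and all bodies beyond it, and let $T$ be their total moment about the axis of $O$. Define $W'$ and $T'$ in the same way for the case and piston of segment $j$, with moments about the axis of $B$. Let $\phi$ be the axial net force of the piston, and let $\Pi$ be the projection onto the segment plane. The in-plane balance equations are

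$$
X=f_p-f_f-\phi,\qquad R_O=\Pi W-R_P,\qquad R_B=\Pi W'+R_P,
\tag{7}
$$

$$
\ell Y+T'+\mu_B-\mu_P=0,
\tag{8}
$$

and $G=0$, where the *residual* $G$ is defined by

$$
hG=T+\mu_O+\mu_P-hX-(\ell-b)Y .
\tag{9}
$$

Out-of-plane reactions do not enter these equations. Eliminating $Y$ gives

$$
G=f^0+\sum_{k=O,B,P}\gamma_k\mu_k+f_f-f_p,\qquad f^0=\phi+\gamma_OT+\gamma_BT' .
\tag{10}
$$

The term $f^0$ is the actuator force of [3, Theorem 3]. In a prismatic segment the sum is absent and $f^0$ is the axial component of $W$. By virtual work, the derivative of $(f_1^0,\dots,f_n^0)$ with respect to $a$ is the mass matrix $M(x)$.

**Definition 1.** A *motion* is a locally absolutely continuous function $y=(x,\dot x,p)$ that satisfies Eq. (1), Eqs. (5)–(9) and $G_j=0$ for all $j$ and almost all $t$, with some measurable $\xi$ and $Y$.

**Definition 2.** A state is *regular* if it satisfies Eq. (2) and, in each revolute segment:

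- **(R1)** no straight line meets all three friction discs;
- **(R2)** if $\dot x_j=0$, then

$$
|b|>\rho_O+\rho_B,\qquad|\ell-b|>\rho_O+\rho_P .
\tag{11}
$$

Regular states form an open set. Condition (R2) allows a piston to pass through a right angle, but not to stop close to one.

### 3.3 Actuator force

For displacements $|d_k|\le\rho_k$, write $\tilde O=O+d_O$, $\tilde B=B+d_B$, $\tilde P=P+d_P$ and

$$
\tilde\ell=(\tilde P-\tilde B)_x,\qquad\tilde b=(\tilde O-\tilde B)_x,\qquad\Delta=(\tilde P-\tilde B)\times(\tilde O-\tilde B).
$$

**Lemma 1.** *Under (R1), Eqs. (5), (7) and (8) determine $Y$ for every $a$, $f_p$ and $\xi\in[-1,1]^4$. The resulting residual $G(a,f_p,\xi)$ is locally Lipschitz in these variables, the state and the loads. Its difference quotients in $f_p$ are bounded above by a negative constant. If Eq. (11) holds, $G$ is non-decreasing in each $\sigma_k\xi_k$.*

**Theorem 1.** *Fix $x$, $\dot x$ and $a$, and consider a revolute segment.*

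*(a) Under (R1), Eqs. (5), (7), (8) and $G=0$ have exactly one solution $(f_p,R_P)$ for every load and every $\xi\in[-1,1]^4$. If (R1) fails, then for every $\xi\in\{-1,1\}^4$ some load gives two solutions.*

*(b) Let (R1) and Eq. (11) hold. For $\dot x_j>0$,*

$$
f_p=f_f+\phi+\max_{|d_k|\le\rho_k}\frac{\tilde\ell\,(T-d_O\times\Pi W)+(\tilde\ell-\tilde b)(T'-d_B\times\Pi W')}{\Delta}.
\tag{12}
$$

*For $\dot x_j<0$, the maximum is replaced by the minimum.*

Both statements are proved in Appendix A. The idea in (a), of equating unique solvability with the invertibility of a family of matrices, is due to Rohn [17] for equations with absolute values.

### 3.4 Inertial test

Let $m_j$ be the mass of link $j$ and $I_j$ its least principal central moment of inertia. For a planar manipulator, the moment about the normal may be used instead.

For the actuator of a revolute segment, let $J_B$ be its moment of inertia about the axis of $B$. Let $m'_j$ bound both its mass and $J_B/\ell^2$ over the stroke. Put $I'_j=1/(z^T\mathbf I^{-1}z)$, where $z$ is the unit pin axis and $\mathbf I$ is the sum of the central inertia tensors of case and piston. For prismatic segments and for $j=n+1$, set $m'_j$ and all radii to zero. Define

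$$
\begin{aligned}
\hat m_j&=m_j+2m'_{j+1},\\
\hat I_j&=I_j-18m'_j(\rho_{Oj}+\rho_{Pj})^2-18m'_{j+1}(\rho_{O,j+1}+\rho_{B,j+1})^2 .
\end{aligned}
$$

**Definition 3.** The *inertial test* is passed if all $\hat I_j>0$, every revolute segment satisfies

$$
12(\rho_{Bj}+\rho_{Pj})\le\sqrt{I'_j/m'_j},
\tag{13}
$$

and $\theta<1$, where

$$
\theta^2=\max_{0\ne w\in\mathbb R^n}
\frac{\sum_{j=1}^n(\rho_{Oj}w_j+\rho_{O,j+1}w_{j+1})^2/(4\hat I_j)}{\sum_{j=1}^n(w_j-w_{j+1})^2/\hat m_j},\qquad w_{n+1}=0 .
\tag{14}
$$

The test involves neither the state nor the loads.

**Lemma 2.** *Let the inertial test be passed. Fix the state, the loads and the seal forces. Let increments $\delta a,\delta R_k,\delta\mu_k,\delta G_j$ satisfy the linear relations obtained from Eqs. (7)–(10), and let $|\delta\mu_k|\le\rho_k|\delta R_k|$ in every pin. Then*

$$
\sum_j\delta a_j\,\delta G_j\ge c\,|\delta a|^2 ,
\tag{15}
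$$

*with $c>0$ uniform on compact sets of configurations.*

The proof is in Appendix B. The lemma applies to two accelerations with the same $\xi$. Hence, if $(a,\xi)$ belongs to a motion, then for any vector $\bar a$,

$$
c\,|a-\bar a|^2\le\sum_j(\bar a_j-a_j)\,G_j(\bar a,f_{pj},\xi_j).
\tag{16}
$$

Taking $\bar a=0$ shows that accelerations are locally bounded. Equation (16) pairs force errors with acceleration errors. It takes the place of the virtual power flows of [1], [3], which pair them with velocity errors.

### 3.5 Existence and uniqueness of the motion

**Theorem 2.** *Let the inertial test be passed, and let the voltages and loads be piecewise analytic. Then exactly one maximal motion through regular states starts from each regular state. It either exists for all $t\ge0$ or is contained in no compact set of regular states. On each compact interval of existence, it depends continuously on the initial state, uniformly for $y$ and in $L_2$ for $\ddot x$.*

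The proof is in Appendix C. Competing motions may switch between stick and slip infinitely often, and pin forces may vanish. The plan of constructing an analytic solution and comparing all others with it comes from [12], [13]. Lemma 2 is what makes the comparison possible when friction forces depend on accelerations.

Let $\theta_0$ denote the value of $\theta$ obtained with all $m'_j=0$. If $\theta_0<1$, every manipulator whose actuators are light enough and satisfy Eq. (13) passes the test.

**Theorem 3.** *(a) Let link masses, link inertias and positive friction radii be given, with $\theta_0>1$. There are planar manipulators with these data, and with arbitrarily light actuators satisfying Eq. (13), in which two motions start from one regular state. The valves are closed and the loads are analytic.*

*(b) Let a manipulator with one revolute segment and positive friction radii pass the inertial test. Consider a configuration that satisfies (R1), has $b\notin\{0,\ell\}$, and strictly reverses one of the inequalities in Eq. (11). With the valve closed and a suitable constant load, two motions start from rest there.*

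The proof is in Appendix D.

## 4 Forming the control action

**Assumption 2.** The model and loads are known, and the valves have no lag or saturation. The desired strokes $x_d$ are of class $C^2$. The functions $x_d,\dot x_d,\ddot x_d$ and the loads are bounded, Lipschitz and piecewise analytic.

All quantities are now dimensionless. Choose gains $\lambda_j,k_{vj},k_{fj}>0$ and a width

$$
\varepsilon(t)=\varepsilon_0\exp(-\kappa t),\qquad0<\varepsilon_0\le1,\quad0\le\kappa\le1 .
$$

With $e=x_d-x$, the required velocities and accelerations are

$$
\dot x_{jr}=\dot x_{jd}+\lambda_je_j,\qquad a_{jr}=\ddot x_{jr}+k_{vj}(\dot x_{jr}-\dot x_j).
\tag{17}
$$

The required friction factors in segment $j$ are

$$
\xi_{kr}=\operatorname{sat}\Big(\frac{\gamma_k}{\varepsilon}\Big)\operatorname{sat}\Big(\frac{\dot x_j}{\varepsilon^2}+\operatorname{sat}\frac{a_{jr}}{\varepsilon}\Big).
\tag{18}
$$

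The innermost term lets the required acceleration select the direction of compensation near rest. The required piston force $f_{pjr}$ is the root of

$$
G_j(a_r,f_{pjr},\xi_{jr})=0,
\tag{19}
$$

evaluated at the measured state. It is unique by Theorem 1. With $e_f=f_{pr}-f_p$, the voltage is the one that produces

$$
u_{fj}=\frac{\dot f_{pjr}}{\beta}+\Big(\frac{A_{aj}}{x_j}+\frac{A_{bj}}{s_j-x_j}\Big)\dot x_j+k_{fj}e_{fj}.
\tag{20}
$$

This is a computed-force variant of the law in [3]. As there, $\dot f_{pjr}$ involves the actual accelerations.

## 5 Stability analysis

Let $e^0$ solve $\ddot e^0_j+(\lambda_j+k_{vj})\dot e^0_j+\lambda_jk_{vj}e^0_j=0$ with the same initial values as $e$. This ideal error decays exponentially.

**Theorem 4.** *Let the inertial test and Assumption 2 hold. Then the closed loop has exactly one maximal motion through regular states from each regular state.*

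*Let $K$ be a compact set of pairs $(x,\dot x)$ satisfying the stroke bounds, (R1) and (R2). For any positive gains there are $C,\omega,\bar\varepsilon>0$, independent of $\varepsilon_0$ and $\kappa$, such that for $\varepsilon_0\le\bar\varepsilon$,*

$$
|e-e^0|+|\dot e-\dot e^0|\le C|e_f(0)|\exp(-\omega t)+C\sqrt{\varepsilon_0}\,\exp(-\omega\kappa t)
\tag{21}
$$

*as long as $(x,\dot x)$ stays in $K$ and the pressure bounds in Eq. (2) hold.*

The proof is in Appendix E. For $\kappa>0$, the position, velocity and force errors decay exponentially. For $\kappa=0$, the residual error is $O(\sqrt{\varepsilon_0})$.

The condition involving $K$ can be checked in advance. Suppose that the ideal response $(x_d-e^0,\dot x_d-\dot e^0)$ stays in a compact subset of the interior of $K$. If $e_f(0)$ and $\varepsilon_0$ are small enough, Eq. (21) excludes a first exit from $K$. Only the pressure bounds then remain as an assumption on the motion.

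**Corollary 1.** *Consider a serial revolute arm driven by joint torques, with friction moments given by Eqs. (5) and (6). If $\theta_0<1$, every initial state has a unique motion on $[0,\infty)$ for piecewise analytic torques and loads. Under the conditions of Assumption 2 on the model, loads and desired motion, Eq. (21) holds with $e_f=0$ and no pressure condition. If $\theta_0>1$ and the radii are positive, uniqueness fails for some planar arm with the same masses, inertias and radii.*

*Proof.* Use the joint angles as coordinates and delete the actuators, so that $R_P=0$, $\gamma_O=1$ and $G_j=T_j+\mu_{Oj}-\tau_j$, with $\tau_j$ the joint torque. Lemma 1 is then immediate at every state, and Appendices B–E apply with the actuator terms removed. Friction dissipates energy, so velocities stay bounded on bounded intervals. Hence the motion is global. ∎

## 6 Systematic formulation of the control law

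The inertial test is carried out once. The condition $\theta<1$ says that the denominator in Eq. (14) minus the numerator is positive definite. This form is tridiagonal, so $n$ elimination steps decide it.

At each instant:

1. Form the required accelerations and friction factors from Eqs. (17) and (18).
2. Propagate measured velocities and required accelerations from base to tip.
3. Sum net forces and moments from tip to base. Friction is internal to each segment, so the resultant of [3, Theorem 4] is unchanged.
4. In each segment, solve Eqs. (8) and (19) for $Y$ and $f_{pjr}$. Both are monotone scalar equations.
5. Form the voltage from Eq. (20).

The cost is linear in $n$, and step 4 uses only the friction data of its own segment.

## 7 Numerical example

Let $\hat m_j=m$, $\hat I_j=mr_g^2$ and $\rho_{Oj}=\rho$ for all $j$. Extend $w$ evenly about index $1$ and oddly about index $n+1$. Its Fourier frequencies are odd multiples of $\pi/2n$, and frequency $\varphi$ gives the quotient $(\rho/2r_g)^2\cot^2(\varphi/2)$ in Eq. (14). Thus

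$$
\theta=\frac{\rho}{2r_g}\cot\frac{\pi}{4n}.
\tag{22}
$$

For unequal segments, Eq. (22) is an upper bound when the largest $\rho_{Oj}$ and $\hat m_j$ and the smallest $\hat I_j$ are used.

As an illustration, take a planar crane with two segments, all friction radii equal to 3 mm, $m_j\le700$ kg, $I_j\ge30$ kg m², $m'_j=50$ kg and $I'_j=2$ kg m². Equation (13) reads $0.072\le0.2$. Also $\hat m_j\le800$ kg and $\hat I_j\ge29.9$ kg m², so $\theta<0.02$. Condition (R2) excludes rest only where $|b|$ or $|\ell-b|$ is at most 6 mm.

## 8 Discussion

The three conditions exclude different failures. Condition (R1) keeps the forces in a loop determinate. The inertial test excludes a paradox of Painlevé type that involves the whole chain. It is far from critical in the example, but by Eq. (22) its threshold decreases like $1/n$. Condition (R2) is specific to the closed loop. Near a right angle, a loop at rest can hold more force than is needed to move it, although the static and kinetic coefficients are equal.

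Some questions remain open. The test is sharp over link geometries, but it need not be necessary for a given geometry, and the case $\theta_0=1$ is not decided. Uniqueness for non-analytic inputs and tracking with stops inside the bands are not proved. Friction caused by out-of-plane loads or by side loads on prismatic guides is not modelled. The pressure bounds are assumed, as in [3], and for $\kappa>0$ the voltage peaks at reversals may grow without bound. No simulations or experiments are reported.

## 9 Conclusions

Load-dependent Coulomb friction can be included in every pin of a parallel–serial manipulator while the N–E recursion is retained. Under the inertial test and for piecewise analytic inputs, the model determines a unique stick–slip motion through regular states. The inequality that gives this uniqueness also gives a tracking estimate for arbitrary positive gains, when the model is exact and the valves are ideal.

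## Appendix A. Proofs of Lemma 1 and Theorem 1

Under (R1), the discs are pairwise disjoint, so $\tilde\ell\ge\ell-\rho_B-\rho_P>0$. Displaced pins are never collinear, and $\Delta=\ell h$ at zero displacement. By connectedness and compactness, $\Delta$ has a positive lower bound. Since $\rho_B+\rho_P<\ell$, Eq. (8) is a contraction equation for $Y$. This gives uniqueness of $Y$ and the Lipschitz property.

Compare $(f_p,\xi)$ with $(\bar f_p,\bar\xi)$ at the same acceleration. Then $r:=\delta R_P=\delta R_B=-\delta R_O$. Write

$$
|R_k|-|\bar R_k|=v_k\cdot\delta R_k,\qquad v_k=\frac{R_k+\bar R_k}{|R_k|+|\bar R_k|},
$$

with $v_k=0$ if both forces vanish. Define $d_k$ by $-d_k\times(\cdot)=\xi_k\rho_kv_k\cdot(\cdot)$. Then $|d_k|\le\rho_k$ and

$$
\delta\mu_k=-d_k\times\delta R_k+\psi_k,\qquad\psi_k=\rho_k|\bar R_k|\,\delta\xi_k .
$$

Equations (8) and (9) give

$$
(\tilde P-\tilde B)\times r=\psi_P-\psi_B,\qquad h\,\delta G=\psi_O+\psi_P-(\tilde P-\tilde O)\times r .
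$$

Every plane vector $r$ satisfies

$$
\tilde\ell\,(\tilde P-\tilde O)\times r-(\tilde\ell-\tilde b)\,(\tilde P-\tilde B)\times r=\Delta\,r_x .
\tag{A.1}
$$

Therefore

$$
h\tilde\ell\,\delta G=\tilde\ell\,\psi_O+(\tilde\ell-\tilde b)\,\psi_B+\tilde b\,\psi_P+\Delta\,(f_C\,\delta\xi_S-\delta f_p).
\tag{A.2}
$$

With $\delta\xi=0$, this bounds the difference quotients in $f_p$. Under Eq. (11), $\tilde\ell-\tilde b$ and $\tilde b$ have the signs of $\gamma_B$ and $\gamma_P$, which gives monotonicity in $\sigma_k\xi_k$. This proves Lemma 1 and the first claim of Theorem 1(a).

Suppose that (R1) fails. Choose collinear displaced pins and $r\ne0$ along their line. With $\delta\mu_k=-d_k\times\delta R_k$, the increments of Eqs. (8) and (9) vanish. For given signs $\xi_k$, choose $\vartheta_k\in[0,1]$ such that $\delta\mu_k=\xi_k\rho_k(2\vartheta_k-1)|\delta R_k|$, and put

$$
R_k=\vartheta_k\,\delta R_k,\qquad\bar R_k=(\vartheta_k-1)\,\delta R_k .
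\tag{A.3}
$$

The corresponding friction moments differ by $\delta\mu_k$. Loads on the link, case and piston can give $\Pi W,T,\Pi W',T',\phi$ any values. Choose them so that the forces $R_k$ solve the balance equations. By linearity, the forces $\bar R_k$ also solve them, with $\bar f_p=f_p-r_x$.

For (b), note that $|\mu_k|\le\rho_k|R_k|$ holds exactly when $\mu_k=-d_k\times R_k$ for some $|d_k|\le\rho_k$. With this substitution, Eq. (8) and $G=0$ become

$$
(\tilde P-\tilde B)\times R_P=-(T'-d_B\times\Pi W'),\qquad(\tilde P-\tilde O)\times R_P=T-d_O\times\Pi W .
$$

By Eq. (A.1), $X$ equals the quotient in Eq. (12). The values of this quotient are thus exactly the values of $X$ over all $\xi$. By Eq. (A.2) with $\delta G=0$, the largest is attained at $\xi=\sigma$ and the smallest at $\xi=-\sigma$. ∎

## Appendix B. Proof of Lemma 2

Let $\mathbf c_j$ and $\alpha_j$ be the increments of the centre-of-mass and angular accelerations of link $j$, with $\alpha_0=0$. The case and piston share an angular increment $\alpha'_j$. Then

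$$
\delta a^TM\,\delta a\ge\sum_j\big(m_j|\mathbf c_j|^2+I_j|\alpha_j|^2+\eta_j^2\big),
$$

where $\eta_j^2$ is the contribution of actuator $j$ to the left side, taken as zero in a prismatic segment. The Cauchy–Schwarz inequality gives

$$
|\delta\phi|,\ |\delta W'|,\ |\delta T'|/\ell\ \le\ \sqrt{m'}\,\eta,\qquad|z\cdot\alpha'|\le\eta/\sqrt{I'} .
$$

Since $I'\le J_B\le m'\ell^2$, Eq. (13) implies $\rho_B+\rho_P\le\ell/12$. Put $F=\max(|\delta R_B|,|\delta R_P|)$. Equations (7) and (8) give $F\le(1+\sqrt2)\sqrt{m'}\,\eta+F/12$. Hence

$$
F\le3\sqrt{m'}\,\eta,\qquad|\delta R_O|\le w_j+F,\qquad w_j:=|\delta W_j| .
\tag{B.1}
$$

For $k=O,B,P$, the number $\gamma_k\delta a_j$ is the $z$-component of $\alpha_j-\alpha_{j-1}$, $\alpha'_j-\alpha_{j-1}$ and $\alpha_j-\alpha'_j$, respectively. So $|\sum_k\gamma_k\delta a_j\,\delta\mu_k|$ is at most

$$
\rho_Ow_j\big(|\alpha_j|+|\alpha_{j-1}|\big)+F\Big[(\rho_O+\rho_P)|\alpha_j|+(\rho_O+\rho_B)|\alpha_{j-1}|+(\rho_B+\rho_P)\frac{\eta}{\sqrt{I'}}\Big].
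$$

By Eqs. (13) and (B.1), and $uv\le u^2/8+2v^2$, the second term is at most

$$
\tfrac12\eta^2+18m'\big[(\rho_O+\rho_P)^2|\alpha_j|^2+(\rho_O+\rho_B)^2|\alpha_{j-1}|^2\big].
$$

Put $E_1=\sum_j(m_j|\mathbf c_j|^2+\eta_j^2/2)$ and $E_2=\sum_j\hat I_j|\alpha_j|^2$. Summing Eq. (10) gives

$$
\sum_j\delta a_j\,\delta G_j\ge E_1+E_2-\sum_j(\rho_{Oj}w_j+\rho_{O,j+1}w_{j+1})|\alpha_j| .
$$

From $\delta W_j-\delta W_{j+1}=m_j\mathbf c_j+\delta W'_{j+1}$,

$$
(w_j-w_{j+1})^2\le\hat m_j\big(m_j|\mathbf c_j|^2+\eta_{j+1}^2/2\big).
$$

The denominator in Eq. (14) is therefore at most $E_1$. By Cauchy–Schwarz, the subtracted sum is at most $2\theta\sqrt{E_1E_2}$. Thus $\sum_j\delta a_j\delta G_j\ge(1-\theta)(E_1+E_2)$. The form $E_1+E_2$ is positive definite in $\delta a$ and continuous in $x$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Equations containing norms

**Lemma 3.** *Let $H(y,z)$, finitely many $R_i(y,z)$, and $\Phi(y,z,r)$ be analytic, with $\Phi$ and $z$ of equal dimension. Put $\hat\Phi(y,z)=\Phi(y,z,(|R_i|)_i)$ and let $\hat\Phi(y_0,z_0)=0$. Suppose that at this point all matrices*

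$$
J(v)=\Phi_z+\sum_i\Phi_{r_i}v_i^T\partial_zR_i,\qquad|v_i|\le1,
$$

*are invertible. Then $\dot y=H(y,z)$, $\hat\Phi(y,z)=0$ has a solution for small $t\ge0$ that starts at $(y_0,z_0)$ and is a convergent power series in $t$.*

*Proof.* The matrices $J(v)$ form a compact convex set containing the generalised $z$-Jacobian of $\hat\Phi$. Hence, locally,

$$
|z-\bar z|\le C|\hat\Phi(y,z)-\hat\Phi(y,\bar z)| .
\tag{C.1}
$$

Clarke's implicit function theorem [18, Section 7.1] states that such invertibility makes the local zero set a Lipschitz graph over $y$. So there is a Lipschitz solution $(y(t),z(t))$.

*Expansion.* Suppose $z=z_N+O(t^N)$ with $z_N$ a polynomial, which is true for $N=1$. The analytic solution $y_N$ of $\dot y=H(y,z_N)$, $y(0)=y_0$, differs from $y$ by $O(t^{N+1})$. Let $\zeta$ be a limit of $(z-z_N)/t^N$ along some sequence $t\downarrow0$, and put $z_{N+1}=z_N+\zeta t^N$.

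The norm of an analytic curve is a convergent power series for small $t\ge0$, so the same is true of $\hat\Phi(y_N,z_{N+1})$. This function is $o(t^N)$ along the sequence, and therefore $O(t^{N+1})$. Equation (C.1) gives $z=z_{N+1}+O(t^{N+1})$. Thus $y$ and $z$ have asymptotic power series, and these satisfy the equations formally.

*Convergence.* Each $R_i$ has either the zero series or a finite order $N_i$. Replace $|R_i|$ by $0$ in the first case and by $t^{N_i}|t^{-N_i}R_i|$ in the second. Take $N\ge1$ larger than every $N_i$. Let $\bar y,\bar z$ be the series truncated after degree $N$, and substitute

$$
y=\bar y+t^N\eta,\qquad z=\bar z+t^N\zeta .
$$

The replaced norms are analytic in $(t,\eta,\zeta)$ near the origin. The algebraic equation is divisible by $t^N$, and the quotient vanishes at the origin. Its $\zeta$-derivative there is $J(v)$, where $v_i$ is zero or the direction of the leading coefficient of $R_i$.

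The analytic implicit function theorem gives $\zeta$ in terms of $(t,\eta)$. The differential equation takes the Briot–Bouquet form $t\dot\eta+N\eta=t\tilde H(t,\eta)$, with $\tilde H$ analytic. Comparing coefficients shows that it has only one formal solution with $\eta(0)=0$. It also has an analytic one, because

$$
\eta\mapsto t\int_0^1s^N\tilde H(st,\eta(st))\,ds
$$

is a contraction on a ball of holomorphic functions on a small disc. The series therefore converge. Each $R_i$ with zero series vanishes identically along their sums, so the sums solve the original equations for $t\ge0$. ∎

### C.2 An analytic motion

Start at a regular state at $t=0$, and let $Z$ be the set of segments at rest. On a short interval the inputs are analytic and no voltage changes sign, so Eq. (1) is analytic.

For $j\notin Z$, the stroke is strictly monotone near $t=0$ and the zeros of $\gamma_k$ are simple. Hence Eq. (6) prescribes one constant vector $\xi_j$ for small $t>0$, the same for every motion.

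For $j\in Z$, let $G_j^\pm$ be the residual at $\xi_j=\pm\sigma_j$. By Lemma 1, near the initial configuration,

$$
G_j^-\le G_j\le G_j^+\qquad\text{for every }\xi_j .
\tag{C.2}
$$

Consider the equations $\Phi_j=0$, where

$$
\Phi_j=G_j\quad(j\notin Z),\qquad\Phi_j=\max\{G_j^-,\min(a_j,G_j^+)\}\quad(j\in Z).
$$

For $j\in Z$, they say that

$$
G_j^-\le0\le G_j^+,\qquad a_j>0\Rightarrow G_j^+=0,\qquad a_j<0\Rightarrow G_j^-=0 .
\tag{C.3}
$$

These equations have a solution at $t=0$. Indeed, suppose $(1-s)a+s\Phi(a)=0$ with $0<s\le1$. Then $a_j\Phi_j\le0$, and hence $a_jG_j\le0$, where $\xi_j=\sigma_j\operatorname{sgn}a_j$ for $j\in Z$. Lemma 2, applied to $a$ and $0$, bounds $|a|$ independently of $s$. So $\Phi$ has Brouwer degree one on a large ball.

Now apply Lemma 3, with time included in $y$. The unknown $z$ consists of $a$, the $Y_j$ for $j\notin Z$, and $Y_j^\pm$, $G_j^\pm$ and $\min(a_j,G_j^+)$ for $j\in Z$. Maxima and minima are written with absolute values.

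A null vector of $J(v)$ has $|\delta\mu_k|\le\rho_k|\delta R_k|$ in every copy of the segment equations, and $\delta G_j=0$ for $j\notin Z$. For $j\in Z$, a convex combination of $\delta G_j^-$, $\delta a_j$ and $\delta G_j^+$ vanishes, so one of the two copies has $\delta a_j\delta G_j\le0$. Lemma 2, applied to these copies, gives $\delta a=0$. The other components then vanish by Eq. (B.1) and their defining equations. Thus every $J(v)$ is invertible.

Let $(y^*,a^*)$ be the analytic solution. On a short interval $(0,\tau)$, each $a_j^*$ with $j\in Z$ is zero or has one strict sign, and $\dot x_j^*$ has the same sign. In the zero case, Eq. (C.3) and the intermediate value theorem give $\xi_j$ with $G_j=0$. So $y^*$ is a motion.

### C.3 Uniqueness

Let $y$ be any motion from the same state, with acceleration $a$ and factors $\xi$. Put $D(t)=\int_0^t|a-a^*|^2$. Gronwall's inequality gives

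$$
|y-y^*|\le C\sqrt{tD}.
\tag{C.4}
$$

Let $g_j$ be the residual at $(y^*,a^*)$ with the factors $\xi_j$ of the other motion. Equation (16) and Lemma 1 give

$$
c|a-a^*|^2\le\sum_j(a_j^*-a_j)g_j+C|y-y^*|\,|a-a^*| .
$$

For $j\notin Z$, $g_j=0$. For $j\in Z$, define the analytic functions $\Lambda_j^\pm=\pm G_j^\pm(y^*,a^*)\ge0$. Equations (C.2) and (C.3) give $a_j^*g_j\le0$. Since $a_j=0$ almost everywhere on $\{\dot x_j=0\}$,

$$
a_jg_j=\Lambda_j^+\frac{d}{dt}(\dot x_j)_++\Lambda_j^-\frac{d}{dt}(\dot x_j)_-\qquad\text{a.e.}
$$

List the functions $\Lambda_j^\pm$ that are not identically zero as $\Lambda_i$, and denote the matching $(\dot x_j)_\pm$ by $V_i$. By Eq. (C.3), the corresponding part of $\dot x_j^*$ vanishes. Hence $V_i\le C\sqrt{tD}$. The non-negative accompanying function

$$
\nu=\frac c2D+\sum_i\Lambda_iV_i
$$

satisfies $\nu(0)=0$ and

$$
\dot\nu\le\sum_i\dot\Lambda_iV_i+CtD .
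\tag{C.5}
$$

In particular, $\dot\nu\le C\sqrt{t\nu}$, so $\nu=O(t^3)$.

Fix an integer $N\ge2$. If $\Lambda_i$ vanishes at $0$ to an order below $N$, then $\dot\Lambda_i\le N\Lambda_i/t$ for small $t$. Otherwise $\dot\Lambda_i=O(t^{N-1})$. Absorbing $CtD$ into $NcD/(2t)$ gives

$$
\dot\nu\le\frac Nt\,\nu+C_Nt^{N-1}\sqrt{t\nu},
$$

where $C_N=0$ once $N$ exceeds all the orders.

Suppose $\nu=o(t^N)$. Then $U=\nu/t^N$ tends to zero and satisfies $\dot U\le C_Nt^{(N-1)/2}\sqrt U$. Hence $\nu=O(t^{2N+1})$. Starting from $N=2$, induction reaches an $N$ with $C_N=0$. For that $N$, the function $U\ge0$ is non-increasing and tends to zero at $0$. So $\nu=0$ and $y=y^*$ on an interval.

Applying this at the last instant up to which two motions agree gives uniqueness on their common interval. A motion on a bounded interval that stays in a compact regular set is Lipschitz. It therefore has a regular limit and can be continued.

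### C.4 Continuous dependence

Motions in a compact regular set are equi-Lipschitz on bounded intervals. By the Arzelà–Ascoli theorem and uniqueness, it suffices to show that a uniform limit $y$ of such motions $y^i$ is a motion, and that $a^i\to a=\ddot x$ in $L_2$.

Weak convergence of $a^i$ is immediate, and Eq. (16) gives

$$
c\int|a^i-a|^2\le\sum_j\int(a_j-a_j^i)\,G_j(a,f_{pj},\xi_j^i)+o(1),
$$

with residuals evaluated at $y$.

At almost every time in $\{\dot x_j\ne0\}$, no $\gamma_k$ vanishes and $\xi_j^i$ is eventually constant. The residuals converge there in $L_2$, so this part of the integral tends to zero.

On $\{\dot x_j=0\}$, Eq. (11) holds and $a_j=0$ almost everywhere. For large $i$, the integrand is

$$
-G_j^+\frac d{dt}(\dot x_j^i)_++G_j^-\frac d{dt}(\dot x_j^i)_- .
$$

The two derivatives converge weakly to those of $(\dot x_j)_\pm$, which vanish almost everywhere on this set. Hence $a^i\to a$ in $L_2$.

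Along a subsequence the convergence holds almost everywhere. Since $\operatorname{Sgn}$ has a closed graph, admissible factors with $G_j=0$ exist at almost every time and can be selected measurably. Equation (1) passes to the limit in integral form. ∎

## Appendix D. Proof of Theorem 3

**(a)** Replacing $w$ by $|w|$ does not decrease the quotient in Eq. (14). So there are $w_1,\dots,w_n>0$ for which the quotient, computed with $m'_j=0$, equals $q^2$ for some $q>1$. Put

$$
c_j=\frac{w_j-w_{j+1}}{m_j},\qquad\tau_j=(-1)^j\frac{\rho_{Oj}w_j}{q},\qquad\alpha_j=\frac{\tau_j-\tau_{j+1}}{2I_j}\ne0 .
$$

Then $\sum_jI_j\alpha_j^2=\sum_jm_jc_j^2$. Define $\pi_j$ by

$$
w_j\pi_j=\sum_{i<j}(I_i\alpha_i^2-m_ic_i^2).
$$

Thus $\pi_1=0$, and the relation holds for $j=n+1$ with $\pi_{n+1}=0$.

Fix a unit vector $\mathbf n$. Give link $j$ the acceleration increments $c_j\mathbf n$ and $\alpha_j$. Since $\alpha_j\ne0$, its pins $O_j$ and $O_{j+1}$ can be placed at the points where the increment equals $\pi_j\mathbf n$ and $\pi_{j+1}\mathbf n$. This defines a chain with a fixed base and a compatible increment $\delta a\ne0$. Components normal to $\mathbf n$ may be added to the pin increments for $j\ge2$. This makes the links as long as desired and changes nothing below.

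Apply the force $w_j\mathbf n$ and moment $\tau_j$ to link $j$ at $O_j$, with the opposite action on link $j-1$. The forces on link $j$ sum to $m_jc_j\mathbf n$. Their moment about its centre of mass, multiplied by $\alpha_j$, is

$$
w_j(\pi_j-c_j)-w_{j+1}(\pi_{j+1}-c_j)=-I_j\alpha_j^2 .
$$

The total moment is therefore $2I_j\alpha_j-I_j\alpha_j=I_j\alpha_j$, as required. Hence, without actuator inertia, $\delta W_j=w_j\mathbf n$ and

$$
|\delta T_j|=|\tau_j|<\rho_{Oj}|\delta W_j| .
$$

Attach actuators in triangles large enough for (R1) and Eqs. (11) and (13), and scale their masses and inertias by a small common factor. Keep the link increments, and put $\delta f_p=\delta\mu_B=\delta\mu_P=0$. Equations (7), (8) and $\delta G=0$ then determine $\delta R_k$ and $\delta\mu_O$. For light actuators, $|\delta\mu_O|<\rho_O|\delta R_O|$ still holds.

Choose non-zero piston velocities, which fix all $\xi_k=\pm1$. At $O$, choose two forces by Eq. (A.3), with $0<\vartheta_j<1$. At $B$ and at $P$, choose two non-zero forces of equal length with difference $\delta R_k$.

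Prescribe two curves from this state, with constant stroke accelerations differing by $\delta a$. With closed valves, their pressures are analytic. Along the first curve, hold $R_B$ and $R_P$ fixed and take $R_{Oj}=\vartheta_j\delta R_{Oj}$. Its balance equations determine loads on the links, cases and pistons that are analytic in $(t,\vartheta)$.

Under these loads, the second curve is a motion if it satisfies Eq. (8) and $G=0$. These are $2n$ analytic equations in $(t,\bar Y,\vartheta)$, and they hold at $t=0$. There the Jacobian in $(\bar Y,\vartheta)$ is triangular. Equation (8) contributes diagonal entries of at least $\ell-\rho_B-\rho_P$, and $hG$ contributes entries $\pm2\rho_O|\delta R_O|$. The implicit function theorem gives analytic loads under which both curves are motions.

**(b)** Let $|\ell-b|<\rho_O+\rho_P$. The other case is the same, with $B$ and $P$ exchanged. Choose $|d_k|=\rho_k$ so that $\tilde\ell-\tilde b$ has the sign $-\sigma_B$. Choose non-zero forces with $-d_k\times R_k=\sigma_k\rho_k|R_k|$, and a constant load for which they solve the balance equations at rest with $a=0$ and $\xi=\sigma$.

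Let $\xi'$ be obtained by slightly decreasing $\sigma_B\xi_B$. The displacements in Eq. (A.2) are then close to the chosen ones, so $G(0,f_p,\xi')>0$. A small decrease of $T$, made through the load, gives

$$
G(0,f_p,\sigma)<0<G(0,f_p,\xi').
$$

Some intermediate $\xi$ has $G=0$, so permanent rest is a motion. By Lemma 2, $G(a,f_p,\sigma)=0$ also has a root $a>0$, which is Lipschitz in the state. Integrating it gives a second motion, with $\dot x>0$ for small $t>0$. ∎

## Appendix E. Proof of Theorem 4

*Existence and uniqueness.* Equations (3) and (20) give $\dot e_{fj}=-\beta k_{fj}e_{fj}$. The mechanism is therefore driven by $f_p=f_{pr}(t,x,\dot x)-e_f(t)$, which is locally Lipschitz.

Equations (17)–(19) consist of analytic maps and norms. Add their unknowns to $z$ in Appendix C.2. These equations do not involve $a$, so $J(v)$ is block triangular. The saturations contribute identity blocks. The blocks for the required $Y$ and $f_p$ are invertible by Eq. (A.1) and (R1). Appendix C.3 needs only Lipschitz dependence of $f_p$ on the state, so it applies unchanged.

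Once $x$ is known, $u_f$ is a known locally bounded function of time. Equation (1) then determines the pressures uniquely while Eq. (2) holds, and by Eq. (3) they produce the force $f_p$.

*Acceleration error.* Below, constants are independent of $\varepsilon_0$ and $\kappa$. While $(x,\dot x)\in K$ and Eq. (2) holds, $a_r$, $f_{pr}$, $f_p$ and $a$ are bounded. Hence $\dot x$ and $a_r$ are Lipschitz in time. Put $g_j=G_j(a_r,f_{pjr},\xi_j)$, with the actual factors $\xi_j$. Equation (16) gives

$$
\frac c2|a-a_r|^2\le\sum_j(a_{jr}-a_j)g_j+C|e_f|^2 .
\tag{E.1}
$$

Consider an interval $I$ of length at most one, starting at $t_0$. By compactness there is $v_0>0$ such that Eq. (11) holds, with a margin, at all points of $K$ with $|\dot x_j|\le v_0$. Choose $\bar\varepsilon$ so that $2\bar\varepsilon^2\le v_0$, all $|\gamma_k|\ge\bar\varepsilon$ at those points, and $\gamma_O\ge\bar\varepsilon$ on $K$.

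*Times with $|\dot x_j|\ge2\varepsilon^2$.* Here $\xi_{jr}=\xi_j$ and $g_j=0$, unless some $|\gamma_k|<\varepsilon$. That exception requires $|\dot x_j|>v_0$ and confines $x_j$ to a set of measure $O(\varepsilon)$. Since $\dot x_j$ is Lipschitz, the exceptional times are covered by a bounded number of intervals on which $|\dot x_j|\ge v_0/2$. Their measure is $O(\varepsilon(t_0))$, and so is their contribution to the integral of Eq. (E.1).

*Times with $|\dot x_j|<2\varepsilon^2$.* Here Eq. (11) holds. If $a_{jr}\ge\varepsilon$, then either $\dot x_j\ge0$ and $\sigma_k\xi_{kr}=1$, or $\dot x_j<0$ and $\sigma_k\xi_k=-1$. In both cases $\sigma_k\xi_k\le\sigma_k\xi_{kr}$, so Lemma 1 gives $g_j\le0$. Likewise $g_j\ge0$ if $a_{jr}\le-\varepsilon$. Thus $a_{jr}g_j\le C\varepsilon$ at all these times.

To treat $a_jg_j$, put $\chi_k=\operatorname{sat}(\gamma_k/\varepsilon)$. For $w\ne0$, let $F(t,w)$ be the required force obtained when $\dot x_j/\varepsilon^2$ is replaced by $w$ in Eq. (18). Define

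$$
\Gamma(t,w)=G_j\big(a_r,F(t,w),\chi\operatorname{sgn}w\big),
$$

with all other arguments taken along the motion. This function is bounded, vanishes for $|w|\ge2$, and is Lipschitz in $t\in I$ with constant $C/\varepsilon(t_0)$. The accompanying function of Lur'e type

$$
\Psi(t)=\varepsilon^2\int_0^{\dot x_j/\varepsilon^2}\Gamma(t,w)\,dw
$$

satisfies $|\Psi|\le C\varepsilon^2$. Since $|\dot\varepsilon|\le\varepsilon$, and $a_j=0$ almost everywhere on $\{\dot x_j=0\}$,

$$
\dot\Psi=a_jg_j\,\mathbf 1_{\{|\dot x_j|<2\varepsilon^2\}}+O(\varepsilon)\qquad\text{a.e.}
$$

The integral of $a_jg_j$ over these times is therefore $O(\varepsilon(t_0))$. Altogether,

$$
\int_I|a-a_r|^2\,dt\le C\big(\varepsilon(t_0)+|e_f(t_0)|^2\big).
\tag{E.2}
$$

*Tracking error.* Equation (17) gives

$$
\ddot e_j+(\lambda_j+k_{vj})\dot e_j+\lambda_jk_{vj}e_j=a_{jr}-a_j .
$$

Thus $e-e^0$ is the zero-state response of an exponentially stable linear system to $a_r-a$. Split the convolution into unit intervals, and apply the Cauchy–Schwarz inequality and Eq. (E.2) to each. This gives Eq. (21) for any $0<\omega<\min_j\{1/2,\lambda_j,k_{vj},\beta k_{fj}\}$. ∎
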